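# Sharp Approximability of the Multiplier Step in Semismooth KKT Reformulations and of Sparse Nonnegative Solutions

Claude

*Autonomous unpublished manuscript*

**Abstract.** When the Karush-Kuhn-Tucker (KKT) system of a variational inequality is written as an equation through a nonlinear complementarity problem (NCP) function, its residual can be reduced by changing the Lagrangian multipliers only. We determine how close to the least residual such a step can come in polynomial time, for every NCP function metrically equivalent to the minimum function. With $n$ variables and $p$ inequality constraints, a factor $O(\sqrt{\min\{n,p\}})$ is attainable. For any fixed $\eta\in(0,1/2)$, the factor $p^{1/2-\eta}$ is not attainable unless P = NP, even for projection onto a polyhedral cone with $n\leqslant p$. The lower bound rests on a theorem about linear systems in $p$ unknowns: it is NP-hard to tell whether there is a 0-1 solution with at most $p^{\eta}$ ones, or every nonnegative real solution has at least $p^{1-\eta}$ nonzero components. This also gives the optimal inapproximability exponent for sparsest nonnegative solutions, for smallest infeasible subsystems and, in terms of the number of variables, for the least number of violated linear inequalities. The reduction is deterministic and does not use the PCP theorem.

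**Mathematics Subject Classifications.** Primary: 90C33, 68Q17; Secondary: 90C60, 65H10.

**Key words:** hardness of approximation, Lagrangian multipliers, NCP functions, sparse solutions, variational inequalities

## 1. Introduction

Let $F:\Re^n\to\Re^n$, $g:\Re^n\to\Re^p$ and $h:\Re^n\to\Re^q$ be continuously differentiable, with $p\geqslant1$, and let

$$X=\{x\in\Re^n: g(x)\leqslant0,\ h(x)=0\}.$$

The variational inequality problem VI$(X,F)$ asks for a point $x^*\in X$ with $F(x^*)^T(x-x^*)\geqslant0$ for every $x\in X$. Write $z=(x,u,v)$ and

$$L(z)=F(x)+\nabla g(x)u+\nabla h(x)v,$$

where the columns of $\nabla g(x)$ and $\nabla h(x)$ are the constraint gradients. The associated KKT system is

$$L(z)=0,\qquad u\geqslant0,\quad g(x)\leqslant0,\quad u^Tg(x)=0,\qquad h(x)=0. \tag{1.1}$$

DEFINITION 1.1 NCP function. An NCP function is a function $\phi:\Re^2\to\Re$ whose zeros are exactly the pairs $(a,b)\geqslant0$ with $ab=0$.

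For any such function, (1.1) is equivalent to $H(z)=0$, where

$$H(z)=\big(L(z),\ \phi(u_1,-g_1(x)),\ldots,\phi(u_p,-g_p(x)),\ h(x)\big).$$

Generalized Newton methods for this equation use the merit function $\theta(z)=\frac12\|H(z)\|^2$. Norms without a subscript are Euclidean. Common choices of $\phi$ are the minimum function $\phi_{\min}(a,b)=\min\{a,b\}$ and the Fischer-Burmeister function [7].

Changing $u$ and $v$ requires no new evaluation of $F$, $g$, $h$ or their derivatives. Following the two-step idea of Conn et al. [5], Qi [15] therefore added to each Newton iteration a step which lowers $\theta$ by updating one multiplier at a time. The best that any step of this kind can reach is

$$\omega(x)=\inf_{u,v}\|H(x,u,v)\|. \tag{1.2}$$

The function $\omega$ also measures how nearly a primal point alone satisfies the KKT system, and it describes the projections onto the $x$-space of the level sets of $\theta$ studied in [15]. Oberlin and Wright [13] used an $\ell_1$ version of (1.2) to identify active constraints. They formulated it as a linear program with equilibrium constraints and proposed a linear programming approximation.

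DEFINITION 1.2 Multiplier step. A multiplier step is an algorithm which receives $F(x)$, $g(x)$, $h(x)$, $\nabla g(x)$ and $\nabla h(x)$ as rational data and returns rational vectors $u$ and $v$. It has ratio $\Gamma$ if always $\|H(x,u,v)\|\leqslant\Gamma\,\omega(x)$.

How small a ratio can a polynomial-time multiplier step have? Does a partly linear NCP function, such as the one designed in [15], permit a better order of magnitude? Does the problem become easy near the solution of a strongly monotone problem?

These questions lead to an older one. Near a solution with dependent constraint gradients, the best multiplier is essentially a sparsest point of the multiplier polyhedron. The approximability of sparse solutions of real linear systems, and of the least number of violated relations, was studied by Arora et al. [3] and Amaldi and Kann [1]. Amaldi et al. [2] treated smallest infeasible subsystems. Their lower bounds have the form $2^{\log^{1-\eta}p}$ and assume that NP has no quasi-polynomial algorithms. See also [4, 6] for related factors of size $p^{o(1)}$. The elementary upper bounds are linear in $p$. Polynomial factors were recently obtained for lattices and binary codes [14], by means of congruences which real linear equations cannot express. We know of no earlier polynomial factor for the nonnegative real problem under P $\neq$ NP.

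In Section 2, we give a polynomial-time multiplier step of ratio $O(\sqrt{\min\{n,p\}})$ for NCP functions metrically equivalent to $\phi_{\min}$. In Section 3, we encode the exact cover problem by a linear system whose sparse nonnegative solutions certify that a cover exists. In Section 4, we deduce that sparsest nonnegative solutions are NP-hard to approximate within $p^{1-\eta}$, and we settle the exponent for the two related problems above. In Section 5, we show that the exponent $1/2$ of Section 2 cannot be lowered for any of these NCP functions unless P = NP, even near the known solution of a strongly monotone affine problem. Section 6 contains some final comments.

Several ingredients come from earlier work. Tables of values of a polynomial which encodes an assignment are used in [14]. Marx [12] used hashing in monotone circuits to obtain parameterized inapproximability. Umans [18] and Ta-Shma et al. [16] obtained large gaps from dispersers, for problems whose feasibility test is a general circuit. Lemma 3.1 is the list recovery argument of Guruswami and Rudra [8]; see also [9]. Composing an instance with itself, as in Section 4, is standard [1, 3]. The main new step is Lemma 3.2, in which nonnegativity allows a linear system of polynomial size to test a whole short list of candidate covers.

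## 2. A Polynomial-Time Multiplier Step

DEFINITION 2.1 Metrical equivalence [15]. An NCP function $\phi$ is metrically equivalent to $\phi_{\min}$ if, for some constants $c_1,c_2\geqslant1$,

$$c_1^{-1}|\phi_{\min}(a,b)|\leqslant|\phi(a,b)|\leqslant c_2|\phi_{\min}(a,b)|\qquad\text{on }\Re^2.$$

This holds for the Fischer-Burmeister function [17] and for the piecewise linear-rational function of Qi [15, Theorem 5.2]. Let $H_{\min}$ and $\omega_{\min}$ denote $H$ and $\omega$ for $\phi=\phi_{\min}$. Metrical equivalence gives

$$c_1^{-1}\|H_{\min}(z)\|\leqslant\|H(z)\|\leqslant c_2\|H_{\min}(z)\|, \tag{2.1}$$

and the same inequalities between $\omega_{\min}$ and $\omega$.

Fix $x$. Put $s_i=-g_i(x)$ and $\bar n=\min\{n,p\}$.

ALGORITHM 1 (Threshold Multiplier Step).

Step 1. For each $\tau\in\{0\}\cup\{s_i:s_i>0\}$, carry out Steps 2 and 3.

Step 2. Find $w,y\in\Re^p$ and $v\in\Re^q$ which minimize

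$$\|L(x,w+y,v)\|^2+\|h(x)\|^2+\sum_{i:\,s_i>0}w_i^2+\sum_{i:\,s_i\leqslant0}\max\{-w_i,-s_i\}^2 \tag{2.2}$$

subject to $y\geqslant0$, and $y_i=0$ unless $0<s_i\leqslant\tau$.

Step 3. By Carathéodory reduction, replace $y$ by a nonnegative vector which has the same product $\nabla g(x)y$, has at most $\bar n$ nonzero components, and vanishes wherever $y$ did. Record the pair $(w+y,v)$.

Step 4. Return a recorded pair for which $\|H_{\min}\|$ is least.

THEOREM 2.1. *Suppose that $\phi$ is metrically equivalent to $\phi_{\min}$. Then Algorithm 1 runs in polynomial time and has ratio $c_1c_2\sqrt{\bar n+1}$.*

*Proof.* The maxima in (2.2) are nonnegative. Replacing each of them by an upper bound variable turns Step 2 into a convex quadratic program which is feasible and bounded below. Such a program can be solved exactly in polynomial time [11]. Step 3 needs only Gaussian elimination.

Take any $(u,v)$ and put $\mu=\|H_{\min}(x,u,v)\|$. Let $I=\{i:0<s_i<u_i\}$, and let $\tau$ be the largest $s_i$ with $i\in I$, or $0$ if $I$ is empty. Then $\tau\leqslant\mu$. Let $y$ agree with $u$ on $I$ and vanish elsewhere, and let $w=u-y$. We have $\min\{u_i,s_i\}=w_i$ when $s_i>0$ and $i\notin I$. We also have $|\min\{u_i,s_i\}|=\max\{-w_i,-s_i\}$ when $s_i\leqslant0$. Hence the minimum of (2.2) for this $\tau$ is at most $\mu^2$.

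Now let $(w,y,v)$ be the output of Step 3 for this $\tau$. If $s_i>0$ and $y_i=0$, then $|\min\{w_i,s_i\}|\leqslant|w_i|$. If $y_i>0$, then

$$-|w_i|\leqslant\min\{w_i+y_i,s_i\}\leqslant\tau.$$

The terms with $s_i\leqslant0$ are represented exactly in (2.2). Therefore

$$\|H_{\min}(x,w+y,v)\|^2\leqslant\mu^2+\bar n\tau^2\leqslant(\bar n+1)\mu^2.$$

Taking the infimum over the original pair and using (2.1) gives the ratio. □

*Remark 2.1.* Algorithm 1 can serve as the additional step of [15], its output being accepted whenever it lowers $\theta$.

## 3. A Linear System for Exact Cover

In the exact cover problem, a 0-1 matrix $C$ with $\ell$ columns is given. We call $C$ *solvable* if $C\alpha=\mathbf 1$ for some $\alpha\in\{0,1\}^\ell$, where $\mathbf 1$ is the vector of ones. Deciding solvability is NP-complete [10].

Fix an integer $\nu\geqslant2$. After appending zero columns, we may assume that $\ell$ is a power of two, that $\ell\geqslant(4\nu)^{\nu+1}$, and that $C$ has at most $\ell$ rows. By Bertrand's postulate, there are primes $r$ and $Q$ with

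$$\ell^\nu\leqslant r\leqslant2\ell^\nu,\qquad \ell^2K^4<Q\leqslant2\ell^2K^4,\qquad\text{where }K=r^\nu. \tag{3.1}$$

Let $\gamma$ generate the multiplicative group of the field $\mathbb F_r$. For fixed $\nu$, all these numbers are polynomially bounded in $\ell$ and can be found by exhaustive search.

We call the vectors $\alpha\in\{0,1\}^\ell$ *strings*, and put $P_\alpha(T)=\sum_{j=1}^\ell\alpha_jT^{j-1}$.

DEFINITION 3.1 Labels and tests. For $t\in\mathbb F_Q$, the $t$th label of $\alpha$ is

$$\lambda_t(\alpha)=P_\alpha(t)\in\mathbb F_Q.$$

The family $\mathcal F$ of tests consists of the maps

$$\chi_j(\alpha)=(C\alpha)_j\in\mathbb Z/(\ell+1)\mathbb Z,$$

one for each row $j$ of $C$, and the maps

$$\psi_s(\alpha)=\big(P_\alpha(s),P_\alpha(\gamma s),\ldots,P_\alpha(\gamma^{\nu-1}s)\big)\in\mathbb F_r^\nu,\qquad s\in\mathbb F_r.$$

We write $G_f$ for the additive group in which the test $f$ takes its values.

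Labels and tests are additive on strings with disjoint supports. Two different strings have the same $t$th label for at most $\ell-1$ values of $t$. Also, $C\alpha=\mathbf 1$ if and only if $\chi_j(\alpha)=1$ for all $j$.

LEMMA 3.1. *Let $\Omega\subseteq\mathbb F_r\times\mathbb F_r^\nu$ with $|\Omega|<r^{\nu-1}$. Then fewer than $K$ strings $\alpha$ satisfy $(s,\psi_s(\alpha))\in\Omega$ for at least $r/2$ values of $s$.*

*Proof.* Let $D=\lfloor r/(2\nu\ell)\rfloor$. Then $D\geqslant r/(4\nu\ell)$, and so

$$D^{\nu+1}\geqslant r^{\nu+1}/\ell^{\nu+2}\geqslant r^{\nu-1}>|\Omega|.$$

Hence some nonzero polynomial $\Phi(T,T_0,\ldots,T_{\nu-1})$ over $\mathbb F_r$, of degree less than $D$ in each variable, vanishes on $\Omega$. If $\alpha$ has the stated property, then

$$\Phi\big(T,P_\alpha(T),P_\alpha(\gamma T),\ldots,P_\alpha(\gamma^{\nu-1}T)\big)$$

has at least $r/2$ roots. Its degree is at most $(D-1)\nu\ell<r/2$, so it is the zero polynomial.

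Let $\zeta$ be a root of $T^{r-1}-\gamma$ in an algebraic closure of $\mathbb F_r$. Then $\zeta^{r^j}=\gamma^j\zeta$ for all $j\geqslant0$. Thus $\zeta$ has $r-1$ conjugates, its degree over $\mathbb F_r$ is $r-1$, and $P_\alpha(\gamma^j\zeta)=P_\alpha(\zeta)^{r^j}$. It follows that $P_\alpha(\zeta)$ is a root of

$$\Phi\big(\zeta,T,T^r,\ldots,T^{r^{\nu-1}}\big).$$

Since $D\leqslant r-1$, this polynomial is nonzero and has degree less than $r^\nu=K$. Since $\ell\leqslant r-1$, different strings give different elements $P_\alpha(\zeta)$. The bound follows. □

We now construct the linear system. Starting from $I_0=\{1,\ldots,\ell\}$, halve repeatedly until only single elements remain. This gives $2\ell-1$ *intervals*. We denote the halves of an interval $I$ by $I'$ and $I''$. A *string on $I$* is a string which vanishes outside $I$.

For given $t$ and $f$, the elements of the group $\mathbb F_Q\times G_f$ are called *cells*, and $(\lambda_t(\alpha),f(\alpha))$ is the *cell of $\alpha$*. For all intervals $I$, all $t\in\mathbb F_Q$ and all $f\in\mathcal F$, we introduce tables of real variables

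$$U_I^t(\beta),\qquad W_I^f(w),\qquad V_I^{t,f}(\xi),\qquad Y_I^{t,f}(\xi',\xi'').$$

Here $\beta\in\mathbb F_Q$, $w\in G_f$, and $\xi,\xi',\xi''$ are cells. The last table is present only when $|I|>1$.

For every $I$, we impose

$$\sum_wV_I^{t,f}(\beta,w)=U_I^t(\beta),\qquad\sum_\beta V_I^{t,f}(\beta,w)=W_I^f(w). \tag{3.2}$$

If $|I|>1$, we impose

$$\begin{aligned}
\sum_{\xi''}Y_I^{t,f}(\xi',\xi'')&=V_{I'}^{t,f}(\xi'),\\
\sum_{\xi'}Y_I^{t,f}(\xi',\xi'')&=V_{I''}^{t,f}(\xi''),\\
\sum_{\xi'+\xi''=\xi}Y_I^{t,f}(\xi',\xi'')&=V_I^{t,f}(\xi).
\end{aligned} \tag{3.3}$$

If $|I|=1$, we impose

$$V_I^{t,f}(\xi)=0\quad\text{unless $\xi$ is the cell of a string on $I$}. \tag{3.4}$$

Finally, we impose

$$\sum_\beta U_{I_0}^t(\beta)=1,\qquad W_{I_0}^{\chi_j}(w)=0\quad\text{for }w\neq1. \tag{3.5}$$

Each equation is required for all values of its free indices. Write (3.2)–(3.5) as $By=b^0$. We call the variables $W_I^{\psi_s}(w)$ *counted*, and we put

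$$\rho=r^{-\nu-3}.$$

The idea of the next proof is as follows. If few counted variables are large, each interval has a short list of candidate strings. One label then separates the candidates in every list. This label forces all the tests to refer to the same string.

LEMMA 3.2. *Suppose that $C$ is not solvable. If $y\geqslant0$ and $\|By-b^0\|_1\leqslant\rho$, then at least $r^{\nu-1}$ counted variables exceed $\rho$.*

*Proof.* Assume that fewer than $r^{\nu-1}$ of them exceed $\rho$. We shall use repeatedly that a sum of distinct equations of the system, with any signs, holds with an error of at most $\rho$.

Define sets $S_I\subseteq\bar S_I$ of strings on $I$, beginning with the shortest intervals. If $|I|=1$, let $\bar S_I$ consist of both strings on $I$. Otherwise, let $\bar S_I=S_{I'}+S_{I''}$. Let $S_I$ consist of those $\alpha\in\bar S_I$ for which

$$W_I^{\psi_s}(\psi_s(\alpha))>\rho\quad\text{for at least $r/2$ values of $s$}.$$

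Lemma 3.1 gives $|S_I|<K$, and hence $|\bar S_I|\leqslant K^2$. There are fewer than $\ell K^4$ unordered pairs of different strings lying in a common set $\bar S_I$. Each pair has equal labels for fewer than $\ell$ values of $t$. By (3.1), we can therefore fix $t$ such that $\lambda_t$ is injective on every $\bar S_I$.

For $f\in\mathcal F$, sum $V_I^{t,f}$ over the cells which are not cells of strings in $S_I$. Let $e_I$ be the largest of these sums as $f$ varies. Define $\bar e_I$ in the same way, using $\bar S_I$. If $|I|=1$, then (3.4) gives

$$\bar e_I\leqslant\rho. \tag{3.6}$$

Let $|I|>1$. If $\xi'$ is the cell of a string in $S_{I'}$ and $\xi''$ is the cell of a string in $S_{I''}$, then $\xi'+\xi''$ is the cell of a string in $\bar S_I$. Since $Y_I^{t,f}\geqslant0$, the equations (3.3) give

$$\bar e_I\leqslant e_{I'}+e_{I''}+\rho. \tag{3.7}$$

For $S\subseteq\bar S_I$, put

$$\mu_I(S)=\sum_{\alpha\in S}U_I^t(\lambda_t(\alpha)).$$

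Consider a cell $(\beta,w)$ with $\beta\in\lambda_t(S)$. If it is the cell of some $\alpha\in\bar S_I$, then injectivity gives $\alpha\in S$, and so $w\in f(S)$. All the other such cells contribute at most $\bar e_I$ in total to $V_I^{t,f}$. By (3.2),

$$\mu_I(S)\leqslant\bar e_I+\sum_{w\in f(S)}W_I^f(w)+\rho\qquad\text{for all }f\in\mathcal F. \tag{3.8}$$

Let $E=\bar S_I\setminus S_I$, and let $E_s$ be the set of $\alpha\in E$ with $W_I^{\psi_s}(\psi_s(\alpha))\leqslant\rho$. The test $\psi_s$ takes at most $K$ values, so (3.8) yields

$$\mu_I(E_s)\leqslant\bar e_I+(K+1)\rho.$$

Each element of $E$ belongs to more than $r/2$ of the $r$ sets $E_s$. Averaging over $s$, we obtain

$$\mu_I(E)\leqslant2\bar e_I+2(K+1)\rho.$$

The cells of strings in $E$ have their first coordinate in $\lambda_t(E)$. Using (3.2) again,

$$e_I\leqslant\bar e_I+\mu_I(E)+\rho\leqslant3\bar e_I+(2K+3)\rho. \tag{3.9}$$

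Put $\Delta=3K\rho$, and note that $(2K+6)\rho\leqslant\Delta$. By (3.6), (3.7) and (3.9), we have $e_I\leqslant\Delta$ if $|I|=1$, and

$$e_I\leqslant3(e_{I'}+e_{I''})+\Delta$$

otherwise. By induction, $e_I\leqslant|I|^3\Delta$ for every $I$. Now (3.7) gives $\bar e_{I_0}\leqslant\ell^3\Delta$.

For each row $j$ of $C$, let $S^j$ be the set of $\alpha\in\bar S_{I_0}$ with $\chi_j(\alpha)\neq1$. By (3.8) and (3.5),

$$\mu_{I_0}(S^j)\leqslant\bar e_{I_0}+2\rho.$$

As $C$ is not solvable, these sets cover $\bar S_{I_0}$, and there are at most $\ell$ of them. On the other hand, by (3.2), the sum of $U_{I_0}^t(\beta)$ over $\beta\notin\lambda_t(\bar S_{I_0})$ is at most $\bar e_{I_0}+\rho$. The first equation in (3.5) therefore gives

$$1\leqslant\mu_{I_0}(\bar S_{I_0})+\bar e_{I_0}+2\rho\leqslant(\ell+1)(\bar e_{I_0}+2\rho)\leqslant8\ell^4K\rho\leqslant\frac8r<1.$$

This contradiction proves the lemma. □

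PROPOSITION 3.1. *Let $\kappa=32\nu+16$ and $R=r^\kappa$. For fixed $\nu$, one can construct from $C$ in polynomial time a system $By=b^0$, a set $J$ of counted variables, and integers $k_0\leqslant R$ and $2\leqslant k_1\leqslant r^2$, with the following properties.*

(i) *There are $R$ variables and fewer than $R$ equations. The entries of $B$ lie in $\{0,\pm1\}$, those of $b^0$ lie in $\{0,1\}$, and $r^{\nu+1}\leqslant|J|\leqslant r^{\nu+2}$.*

(ii) *If $C$ is solvable, there is a 0-1 solution with exactly $k_0$ ones, exactly $k_1$ of which are counted.*

(iii) *If $C$ is not solvable, the conclusion of Lemma 3.2 holds for every $y\geqslant0$ with $\|By-b^0\|_1\leqslant\rho$.*

*Proof.* The number of intervals, the number of tests and the sizes of the groups $G_f$ are all at most $Q$. Hence (3.2)–(3.5) has at most $4Q^7$ variables and at most $7Q^5$ equations. Both numbers are less than $Q^8$, and $Q^8\leqslant R$ because $Q\leqslant r^{4\nu+2}$. We add unused variables to reach $R$. Since $|J|=(2\ell-1)r^{\nu+1}$, (i) holds.

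Let $C\alpha=\mathbf 1$, and let $\alpha_I$ be the string on $I$ which agrees with $\alpha$ there. Put a single one in each table, and set all other variables to zero. In $U_I^t$, $W_I^f$ and $V_I^{t,f}$, the one is placed at the label, the test value and the cell of $\alpha_I$, respectively. In $Y_I^{t,f}$, it is placed at the pair of cells of $\alpha_{I'}$ and $\alpha_{I''}$. By additivity, all the equations hold. Thus (ii) holds, with $k_0$ the number of tables and $k_1=(2\ell-1)r$.

Part (iii) is Lemma 3.2. □

## 4. Sparsest Nonnegative Solutions

The counted variables are only a small part of the system of Section 3. Composing the system with itself makes the cost of the other variables negligible in the exponent.

THEOREM 4.1. *Fix $\eta\in(0,1/2)$. A deterministic polynomial-time algorithm transforms an exact cover instance $C$ with $\ell$ columns into a matrix $A\in\{0,\pm1\}^{n\times p}$ and a vector $b\in\{0,\ldots,p\}^n$. Here $p\geqslant\max\{n,\ell\}$, the first row of $A$ is $\mathbf 1^T$, the set*

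$$\Lambda=\{u\in\Re^p:Au=b,\ u\geqslant0\}$$

*is nonempty, and the following hold.*

(i) *If $C$ is solvable, then $\Lambda$ contains a 0-1 vector with at most $p^\eta$ ones.*

(ii) *If $C$ is not solvable, then every $u\geqslant0$ with $\|Au-b\|_1\leqslant p^{-2}$ has at least $p^{1-\eta}$ components greater than $p^{-2}$.*

*Proof.* Choose an integer $\nu\geqslant4/\eta$, apply Proposition 3.1, and let $m=|J|$. For each word $\mathbf j$ of length less than $\kappa$ over the alphabet $J$, introduce a vector $y^{\mathbf j}\in\Re^R$. Let $u$ consist of all these vectors.

Define a *weight* $d(\mathbf j)$ for each word of length at most $\kappa$. The empty word has weight one. The word $\mathbf ja$, where $a\in J$, has as its weight the component $y_a^{\mathbf j}$. We impose

$$By^{\mathbf j}=d(\mathbf j)\,b^0\qquad\text{for all words of length less than }\kappa. \tag{4.1}$$

These equations are linear in $u$ and have coefficients $0,\pm1$. As the first equation, we add

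$$\mathbf 1^Tu=k,\qquad\text{where }k=k_0\sum_{i<\kappa}k_1^i.$$

The resulting system is $Au=b$. It has $p=R\sum_{i<\kappa}m^i$ variables and $n\leqslant p$ equations. By Proposition 3.1,

$$R^{\nu+1}\leqslant m^\kappa\leqslant p\leqslant Rm^\kappa\leqslant R^{\nu+3},\qquad k\leqslant Rk_1^\kappa\leqslant R^3. \tag{4.2}$$

As $\nu$ and $\kappa$ are fixed, the construction takes polynomial time. From (4.2) and $\rho^\kappa=R^{-\nu-3}$, we get

$$k\leqslant p^\eta,\qquad R^{\nu-1}\geqslant p^{1-\eta},\qquad\rho^\kappa\geqslant p^{-2}. \tag{4.3}$$

Suppose that $C$ is solvable, and let $y^*$ be the solution in Proposition 3.1(ii). Set $y^{\mathbf j}=y^*$ if $y_a^*=1$ for every letter $a$ of $\mathbf j$, and set $y^{\mathbf j}=0$ otherwise. This is a 0-1 solution with exactly $k$ ones, which proves (i).

Suppose that $C$ is not solvable, and let $u$ be as in (ii). Consider a word $\mathbf j$ of length $i<\kappa$ with $d(\mathbf j)\geqslant\rho^i$. By (4.1) and (4.3), the nonnegative vector $y=y^{\mathbf j}/d(\mathbf j)$ satisfies

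$$\|By-b^0\|_1\leqslant\rho^{\kappa-i}\leqslant\rho.$$

By Proposition 3.1(iii), at least $r^{\nu-1}$ letters $a$ have $d(\mathbf ja)>\rho^{i+1}$. Starting from the empty word, we find at least $r^{(\nu-1)\kappa}=R^{\nu-1}$ words of length $\kappa$ whose weights exceed $\rho^\kappa$. These weights are distinct components of $u$. Hence (ii) follows from (4.3).

Finally, we test by linear programming whether $\Lambda$ is empty. If it is, then $C$ is not solvable. In that case we output instead the equations $\mathbf 1^Tu=p$ and $u_i=1$ for $i<p$, which have a nonnegative solution and satisfy (ii). □

COROLLARY 4.1. *For every fixed $\eta\in(0,1)$, each of the following numbers is NP-hard to approximate within the factor $p^{1-\eta}$:*

(i) *the least number of nonzero components of a nonnegative solution of a linear system in $p$ variables;*

(ii) *the least size of an infeasible subsystem of a system of $p$ linear inequalities;*

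(iii) *the least number of inequalities violated by a point, for a system of linear inequalities in $p$ variables.*

*Proof.* Apply Theorem 4.1 with $\eta/3$, and let $\sigma$ be the least number of nonzero components of a point of $\Lambda$. Then $\sigma\leqslant p^{\eta/3}$ if $C$ is solvable, and $\sigma\geqslant p^{1-\eta/3}$ otherwise. This proves (i).

For (ii), consider the $p+1$ inequalities $A^Tx\leqslant0$, $b^Tx\geqslant1$. Every infeasible subsystem contains the last one. By Farkas' lemma, a subsystem containing it is infeasible exactly when $b$ lies in the cone generated by the selected columns of $A$. The least size is thus $\sigma+1$. This gives the required gap for large $p$, which we can ensure by appending zero columns to $C$.

For (iii), take $p+1$ copies of each inequality in $Au\leqslant b$, $Au\geqslant b$, $u\geqslant0$, and one copy of each inequality $u_i\leqslant0$. A point outside $\Lambda$ violates more than $p$ inequalities. A point of $\Lambda$ violates as many inequalities as it has nonzero components. Hence the minimum is $\sigma$. □

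*Remark 4.1.* The exponent one is optimal in all three cases. The factor $p$ is trivial in (i) and (ii). In (iii), one obtains the factor $p+1$ by repeatedly deleting an irreducible infeasible subsystem, since each has at most $p+1$ members by Helly's theorem; see [1].

## 5. Hardness of the Multiplier Step

Let $A$ and $b$ be produced by Theorem 4.1. Consider VI$(X,F)$ with $q=0$ and

$$F(x)=x-b,\qquad g(x)=A^Tx. \tag{5.1}$$

This is the problem of projecting $b$ onto the cone $\{x:A^Tx\leqslant0\}$. Since $\Lambda$ is nonempty, its unique solution is $x^*=0$, and $\Lambda$ is its set of multipliers. For $\delta>0$, the point

$$x^\delta=(-\delta,0,\ldots,0)^T$$

satisfies $g(x^\delta)=-\delta\mathbf 1$. It is thus strictly feasible, and its distance from $x^*$ is $\delta$.

PROPOSITION 5.1. *If $\phi$ is metrically equivalent to $\phi_{\min}$, then all level sets of $\theta$ for problem (5.1) are bounded.*

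*Proof.* The map $H_{\min}$ differs by a constant from the continuous, positively homogeneous map

$$(x,u)\mapsto\big(x+Au,\ \min\{u,-A^Tx\}\big).$$

At a zero of this map, $\|x\|^2=-u^TA^Tx=0$. Then $Au=0$ and $u\geqslant0$, and the first row of $A$ gives $u=0$. Thus the origin is the only zero, so the norm of the map grows linearly. The claim follows from (2.1). □

LEMMA 5.1. *Let $A$ and $b$ be produced by Theorem 4.1 with parameter $\eta$. Let $p\geqslant9$ and $0<\delta\leqslant p^{-5}$. If $C$ is solvable, then*

$$\omega_{\min}(x^\delta)\leqslant\sqrt2\,p^{\eta/2}\delta.$$

*If $C$ is not solvable, then*

$$\omega_{\min}(x^\delta)\geqslant p^{(1-\eta)/2}\delta.$$

*Proof.* The components of $H_{\min}(x^\delta,u)$ are those of $L=x^\delta-b+Au$, followed by the numbers $\min\{u_i,\delta\}$. If $u\in\Lambda$ is a 0-1 vector with $k\leqslant p^\eta$ ones, then $\|H_{\min}(x^\delta,u)\|^2=(k+1)\delta^2$. This gives the first bound.

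Let $C$ be unsolvable. It suffices to consider $u$ with $\|H_{\min}(x^\delta,u)\|\leqslant p\delta$. Let $u^+$ be the positive part of $u$. Then $\|L\|\leqslant p\delta$ and $\|u^+-u\|\leqslant p\delta$. Since $n\leqslant p$ and $\|A\|\leqslant p$,

$$\|Au^+-b\|_1\leqslant\sqrt p\,\|L-x^\delta+A(u^+-u)\|\leqslant3p^{5/2}\delta\leqslant p^{-2}.$$

By Theorem 4.1(ii), at least $p^{1-\eta}$ components of $u$ exceed $p^{-2}$, and hence exceed $\delta$. Each of them contributes $\delta^2$ to $\|H_{\min}(x^\delta,u)\|^2$. □

THEOREM 5.1. *Let $\phi$ be any NCP function metrically equivalent to $\phi_{\min}$, and fix $\eta\in(0,1/2)$.*

(i) *Given the data at $x$ and a rational $\epsilon>0$, it is NP-hard to distinguish $\omega(x)\leqslant\epsilon$ from $\omega(x)>p^{1/2-\eta}\epsilon$.*

(ii) *Unless P = NP, no polynomial-time multiplier step has ratio $p^{1/2-\eta}$.*

*Both statements hold already for the problems (5.1), with $n\leqslant p$, at the point $x^\delta$ with $\delta=p^{-5}$. In particular, they hold for data whose numerators and denominators are polynomially bounded.*

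*Proof.* By decreasing $\eta$, we may take it to be rational. Fix an integer $c\geqslant\max\{c_1,c_2\}$. Apply Theorem 4.1 with $\eta/2$. By appending zero columns to $C$, we may ensure that $p\geqslant9$ and $p^{\eta/2}>4c^2$. Put

$$\epsilon=2c\lceil p^{\eta/4}\rceil\delta\leqslant4c\,p^{\eta/4}\delta.$$

If $C$ is solvable, Lemma 5.1 and (2.1) give $\omega(x^\delta)\leqslant\epsilon$. If $C$ is not solvable, Lemma 5.1 gives

$$\omega_{\min}(x^\delta)\geqslant p^{1/2-\eta/4}\delta\geqslant\frac{p^{\eta/2}}{4c}\,p^{1/2-\eta}\epsilon>c\,p^{1/2-\eta}\epsilon. \tag{5.2}$$

Together with (2.1), this proves (i).

Let $u$ be returned by a multiplier step of ratio $p^{1/2-\eta}$. If $C$ is solvable, then

$$\|H_{\min}(x^\delta,u)\|\leqslant c\|H(x^\delta,u)\|\leqslant c\,p^{1/2-\eta}\epsilon.$$

If $C$ is not solvable, (5.2) shows that $\|H_{\min}(x^\delta,u)\|$ exceeds this bound. The comparison takes polynomial time, so a polynomial-time step would decide exact cover. This proves (ii). □

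*Remark 5.1.* The same instances settle the hardness of the $\ell_1$ problem of Oberlin and Wright [13], which is to minimize $\|H_{\min}(x,u,v)\|_1$ over $u\geqslant0$ and $v$. The proof of Lemma 5.1 shows that this minimum is at most $2p^\eta\delta$ if $C$ is solvable, and at least $p^{1-\eta}\delta$ otherwise. Hence it is NP-hard to approximate within $p^{1-\eta}$, for every fixed $\eta\in(0,1)$.

*Remark 5.2.* Metrical equivalence cannot simply be omitted. Write $a_+=\max\{a,0\}$ and $a_-=\max\{-a,0\}$. For the NCP function

$$\phi(a,b)=\big(a_+^2b_+^2+a_-^2+b_-^2\big)^{1/2},$$

problem (1.2) is a convex quadratic program.

## 6. Concluding Remarks

For every NCP function metrically equivalent to the minimum function, a polynomial-time multiplier step can come within a factor $O(\sqrt{\min\{n,p\}})$ of the least KKT residual. The exponent $1/2$ is optimal unless P = NP. Partial linearity of the NCP function does not improve this exponent. Neither do strong monotonicity, strict feasibility, bounded level sets or knowledge of the solution. These are worst-case statements about degenerate problems, and they leave room for inexpensive updates such as those of [15] to be useful in practice.

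The source of the difficulty is the search for a sparse point of the multiplier polyhedron, which Theorem 4.1 shows to be NP-hard to approximate within $p^{1-\eta}$. Lemma 3.2 depends on nonnegativity to exclude cancellation between table entries. We therefore make no claim about sparsest real solutions without sign constraints, and it would be interesting to know whether the same exponent holds for them.
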